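\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\fto}{\Rightarrow}
\newcommand{\feq}{\Leftrightarrow}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\bis}{\mathrm{bis}}
\newcommand{\eqv}{\mathrm{eq}}
\newcommand{\fPDL}{\mathit{fPDL}}
\newcommand{\fK}{\mathit{fK}}

\begin{document}
\begin{frontmatter}

\title{Characteristic Formulas for Fuzzy Bisimulations over Residuated Lattices:
A Dichotomy and a Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nguyen expressed the greatest fuzzy bisimulation between two witnessed and modally saturated Kripke models as an infimum over modal formulas. In two-valued logic, more is true when one model is finite: the other model can be arbitrary, and a single formula of propositional dynamic logic (PDL) suffices. We study these two improvements for finite signatures and the relational definition of fuzzy bisimulation. Over a complete residuated lattice, each of them holds if and only if the lattice is a Heyting algebra. Over a complete linear lattice and for crisp accessibility relations, both hold up to a power: each state of an $n$-state model has a fuzzy PDL formula $\chi$ such that the degree of bisimilarity to that state lies between $\chi^{2n-1}$ and $\chi$. For every continuous t-norm other than the minimum, the exponent $2n-1$ is optimal, even if formulas may use arbitrary truth functions and are evaluated only in finite models. For $n\geq 2$, no exponent works once a single non-idempotent degree of accessibility is admitted. Under the product t-norm, a state of a two-state model and a state of a countable witnessed model can be logically equivalent to degree $1$ and bisimilar to degree $0$.
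\end{abstract}

\end{frontmatter}

\section{Introduction}

Bisimilarity and modal logic describe the behavior of a state in two ways, and the theorem of Hennessy and Milner~\cite{HM85} says that the two agree on image-finite systems. The agreement is stronger when a finite specification is compared with an arbitrary system. No assumption about the branching of the second system is then needed~\cite{vG87}. Moreover, each state of the specification has a \emph{characteristic formula}, which holds exactly at the states bisimilar to it and can be written in a small fragment of PDL~\cite{BCG88,JKM01}.

For fuzzy structures, bisimilarity is a matter of degree. Fuzzy bisimulations go back to \'Ciri\'c \emph{et al}.~\cite{CIDB12}. Their Hennessy-Milner property was established for the G\"odel semantics in~\cite{Fan15,NHNNT20} and for linear Heyting algebras in~\cite{SCI25}. In~\cite{N21} Nguyen considered fuzzy PDL over general residuated lattices. He identified fragments whose formulas are invariant under fuzzy bisimulations. Assuming that the lattice is complete and its multiplication is continuous, he also showed that the degree of bisimilarity equals the degree of logical equivalence for witnessed and modally saturated models~\cite[Theorem~5.2]{N21}.

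That theorem requires \emph{both} models to be saturated. It also uses infinitely many formulas, although the logic has the iteration operator from which classical characteristic formulas are built. One may therefore expect that it can be improved in both respects when one of the models is finite.

In this article, we determine how far such an improvement is possible. Signatures are finite, and fuzzy bisimulations are defined by relational inequalities as in~\cite{CIDB12,Fan15}. Let $x$ be a state of a model with $n$ states, and let $y$ be a state of an arbitrary model. Write $\bis(x,y)$ for their degree of bisimilarity and $\eqv(x,y)$ for their degree of equivalence in test-free fuzzy PDL with implication restricted as in~\cite{N21}. Powers refer to the multiplication of the lattice. We prove the following.
\begin{itemize}
\item Suppose that the lattice is complete and linear and the accessibility relations are crisp. Then there is a formula $\chi_x$, independent of the second model, such that
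\[ \chi_x(y)^{2n-1}\ \leq\ \bis(x,y)\ \leq\ \eqv(x,y)\ \leq\ \chi_x(y). \]
For a continuous t-norm, all idempotent degrees of accessibility can be allowed. Over a complete Heyting algebra, all degrees can be allowed and the four values coincide (Theorem~\ref{thm:upper}).
\item For every continuous t-norm other than the minimum, $2n-1$ cannot be lowered. This applies both to the comparison of $\eqv$ with $\bis$ and to the approximation of $\bis$ by one formula. In the latter case, it applies even to finite models and to formulas with tests and arbitrary truth functions. If $n\geq2$ and one non-idempotent degree of accessibility is allowed, then no exponent works (Corollary~\ref{cor:tnorm}).
\item Under the product t-norm, there is an example with $n=2$, $\eqv(x,y)=1$ and $\bis(x,y)=0$ (Theorem~\ref{thm:lower}).
\item Over a complete residuated lattice, each of the two classical improvements holds without loss if and only if the lattice is a Heyting algebra (Corollary~\ref{cor:heyting}).
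\end{itemize}

Sections~\ref{sec:prel} and~\ref{sec:bis} fix the logics and the degrees to be compared. Section~\ref{sec:upper} constructs the formulas $\chi_x$, and Section~\ref{sec:lower} gives the matching examples. The two sides are combined in Section~\ref{sec:exact}. Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:conc} concludes. A routine invariance proof is placed in the appendix.

\section{Preliminaries}
\label{sec:prel}

We mostly follow the notation of~\cite{N21}.

\subsection{Residuated Lattices and Fuzzy Relations}

Throughout, $\mL=\dia{L,\leq,\otimes,\fto,0,1}$ is a \emph{complete residuated lattice}. Thus $\dia{L,\leq}$ is a complete lattice with bounds $0$ and $1$, $\dia{L,\otimes,1}$ is a commutative monoid, and $a\otimes b\leq c$ iff $a\leq(b\fto c)$. We put $a\feq b=(a\fto b)\land(b\fto a)$, $a^0=1$ and $a^{m+1}=a^m\otimes a$. The operation $\otimes$ distributes over arbitrary joins, and
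\begin{equation}\label{eq:trans}
(a\feq b)\otimes(b\feq c)\ \leq\ (a\feq c).
\end{equation}
The lattice $\mL$ is a \emph{Heyting algebra} if $\otimes=\land$. This happens iff all elements are idempotent, since $(a\land b)^2\leq a\otimes b\leq a\land b$.

We call $e\in L$ a \emph{G\"odel element} if $e\otimes b=e\land b$ for all $b\in L$. Such elements are idempotent, and $0$ and $1$ are always among them. For a continuous t-norm on $[0,1]$, they are exactly the idempotent elements. Recall also that every continuous t-norm other than the minimum has an interval on which it is isomorphic to the {\L}ukasiewicz or the product t-norm. Both facts follow from the Mostert-Shields decomposition (see~\cite{Hajek98}).

A \emph{fuzzy relation} is a function $Z:X\times Y\to L$. Fuzzy relations are ordered pointwise. We write $Z^-$ for the converse of $Z$ and $\mathit{id}$ for the crisp identity relation. We use two compositions and the pointwise power:
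\[
(Z\circ Z')(x,z)=\bigvee_y \bigl(Z(x,y)\otimes Z'(y,z)\bigr),\qquad
(Z\bullet Z')(x,z)=\bigvee_y \bigl(Z(x,y)\land Z'(y,z)\bigr),
\]
\[ Z^{(m)}(x,y)=Z(x,y)^m. \]

\subsection{Fuzzy Dynamic Logics}

A \emph{signature} consists of a finite non-empty set of actions and a finite non-empty set of propositions. A \emph{model} $\mM$ has a non-empty set $\Delta^\mM$ of states, a function $p^\mM:\Delta^\mM\to L$ for each proposition $p$, and a fuzzy relation $\varrho^\mM$ on $\Delta^\mM$ for each action $\varrho$. The values $\varrho^\mM(x,x')$ are its \emph{edge degrees}, and a \emph{$\varrho$-edge} is a pair of non-zero degree. The model has a \emph{crisp frame} if all edge degrees are $0$ or $1$. It has a \emph{G\"odel frame} if they are all G\"odel elements. Neither condition restricts the values of propositions.

Programs of $\fPDL$ are built from actions and tests $\varphi?$ by $\cup$, $\circ$ and ${}^*$. The first two constructors denote join and the composition $\circ$. The program $\alpha^*$ denotes the join of $\mathit{id}$, $\alpha^\mM$, $\alpha^\mM\circ\alpha^\mM,\ldots$ The test $\varphi?$ has degree $\varphi^\mM(x)$ at $(x,x)$ and degree $0$ off the diagonal. Formulas are built from propositions and constants $a\in L$ by $\land$, $\lor$ and $\to$ (interpreted as $\fto$), and by the modalities
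\[
(\dia{\alpha}\varphi)^\mM(x)=\bigvee_{x'}\bigl(\alpha^\mM(x,x')\otimes\varphi^\mM(x')\bigr),\qquad
([\alpha]\varphi)^\mM(x)=\bigwedge_{x'}\bigl(\alpha^\mM(x,x')\fto\varphi^\mM(x')\bigr).
\]
We need three variants of this language.
\begin{itemize}
\item $\fPDL^-$ has no tests, and each implication has a constant on at least one side. It is the logic $\fPDL^{-\Phi}$ of~\cite{N21} with $\Phi=\{\to,?\}$.
\item $\fK$ is the part of $\fPDL^-$ in which all programs are actions. It contains the logic $\fK^0$ of~\cite{N21}, which also omits $\lor$ and the boxes.
\item $\fPDL^+$ extends $\fPDL$ with a connective for every function $L^m\to L$, for every $m\geq1$. These connectives may occur inside tests.
\end{itemize}

\section{Degrees of Bisimilarity between Kripke Models}
\label{sec:bis}

Let $\mM$ and $\mN$ be models, and let $W,Z:\Delta^\mM\times\Delta^\mN\to L$. We write $W\prec Z$ if, for all actions $\varrho$ and all states,
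\begin{align}
W(x,y)\otimes\varrho^\mM(x,x') &\leq \bigvee_{y'}\bigl(\varrho^\mN(y,y')\otimes Z(x',y')\bigr),\label{eq:forth}\\
W(x,y)\otimes\varrho^\mN(y,y') &\leq \bigvee_{x'}\bigl(\varrho^\mM(x,x')\otimes Z(x',y')\bigr).\label{eq:back}
\end{align}
This property is preserved when $W$ decreases or $Z$ increases. By residuation, there is a greatest $W$ with $W\prec Z$, which we denote by $B(Z)$. Let
\[ Z_0(x,y)=\bigwedge_p\bigl(p^\mM(x)\feq p^\mN(y)\bigr). \]

\begin{definition}\label{def:bis}
A \emph{fuzzy bisimulation} between $\mM$ and $\mN$ is a fuzzy relation $Z$ with $Z\leq Z_0$ and $Z\prec Z$. The greatest one, which is the greatest fixed point of $Z\mapsto Z_0\land B(Z)$, is denoted by $\bis$. We also put
\[ \eqv(x,y)=\bigwedge\{\varphi^\mM(x)\feq\varphi^\mN(y)\mid \varphi\in\fPDL^-\}, \]
and define $\eqv_K$ in the same way from $\fK$.
\end{definition}

The definition in~\cite{N21} asks for more: a single term of each join in \eqref{eq:forth} and \eqref{eq:back} must bound the left-hand side. We call such fuzzy bisimulations \emph{pointwise}. The two notions agree for image-finite models over linear lattices~\cite[Proposition~3.3]{N21}. We use Definition~\ref{def:bis} because it yields a greatest fuzzy bisimulation for all models. Remarks~\ref{rem:pw1} and~\ref{rem:pw2} treat the pointwise notion.

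\begin{lemma}[{cf.~\cite[Theorem~4.1]{N21}}]\label{lem:inv}
For any two models, $\bis\leq\eqv\leq\eqv_K$.
\end{lemma}

Since the cited theorem concerns witnessed models and pointwise bisimulations, we include a proof in the appendix.

\section{Characteristic Formulas}
\label{sec:upper}

Let $\mM$ be a model with $n$ states, and let $\pi$ be the union of all actions. For $x\in\Delta^\mM$ we define the following formulas of $\fPDL^-$, in which $p^\mM(x)$ and $\varrho^\mM(x,x')$ are constants and $x'$ ranges over $\Delta^\mM$:
\begin{align*}
\delta^0_x&=\bigwedge_p\bigl((p\to p^\mM(x))\land(p^\mM(x)\to p)\bigr),\\
\delta^{k+1}_x&=\delta^0_x\land\bigwedge_\varrho\Bigl(\bigwedge_{x'}\bigl(\varrho^\mM(x,x')\to\dia{\varrho}\delta^k_{x'}\bigr)\land[\varrho]\bigvee_{x'}\bigl(\varrho^\mM(x,x')\land\delta^k_{x'}\bigr)\Bigr),\\
\chi_x&=\delta^n_x\land[\pi^*]\bigvee_{x'}\delta^n_{x'}.
\end{align*}
The shape of $\chi_x$ is the classical one from~\cite{JKM01}. It says that the current state resembles $x$ for $n$ steps and that every reachable state resembles some state of $\mM$ for $n$ steps.

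\begin{theorem}\label{thm:upper}
Suppose that $\mL$ is linear or a Heyting algebra. Let $\mM$ and $\mN$ have G\"odel frames, and let $\mM$ have $n$ states. Then, for all $x\in\Delta^\mM$ and $y\in\Delta^\mN$,
\[ \bigl(\chi_x^\mN(y)\bigr)^{2n-1}\ \leq\ \bis(x,y)\ \leq\ \eqv(x,y)\ \leq\ \eqv_K(x,y)\ \leq\ \chi_x^\mN(y). \]
\end{theorem}

The classical proof uses the transitivity of bisimilarity, whereas being bisimilar to degree at least $a$ is not transitive. We therefore group the states of $\mM$ into clusters by a transitive closure. We then show that the clusters give a bisimulation of the frames, and estimate how much the propositions vary within a cluster.

For the rest of this section, $\mL$ is linear or a Heyting algebra and all models have G\"odel frames. Then $\land$ distributes over arbitrary joins, so $\bullet$ is associative. Moreover,
\begin{equation}\label{eq:power}
b\mapsto b^m \text{ preserves binary meets and arbitrary joins, for every } m\geq1.
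\end{equation}
In a Heyting algebra this map is the identity. In a linear lattice, use its monotonicity and the inequality $b_1\otimes\cdots\otimes b_m\leq(\max_i b_i)^m$. Finally, $\otimes$ can be replaced by $\land$ on both sides of \eqref{eq:forth} and \eqref{eq:back}.

\begin{lemma}\label{lem:calc}
We have $\mathit{id}\prec\mathit{id}$. If $W\prec Z$, then $W^-\prec Z^-$, $c\land W\prec c\land Z$ for all $c\in L$, and $W^{(m)}\prec Z^{(m)}$ for all $m\geq1$. If $W\prec Z$ between $\mM_1$ and $\mM_2$, and $W'\prec Z'$ between $\mM_2$ and $\mM_3$, then $W\bullet W'\prec Z\bullet Z'$.
\end{lemma}

\begin{proof}
The claims about the identity and the converse are immediate, and the one about $c$ follows from distributivity. For powers, raise the $\land$-forms of \eqref{eq:forth} and \eqref{eq:back} to the $m$-th power, and use \eqref{eq:power} and the idempotence of edge degrees. For composition,
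\begin{align*}
W(x,y)\land W'(y,z)\land\varrho^{\mM_1}(x,x')
&\leq\bigvee_{y'}\bigl(W'(y,z)\land\varrho^{\mM_2}(y,y')\land Z(x',y')\bigr)\\
&\leq\bigvee_{y',z'}\bigl(\varrho^{\mM_3}(z,z')\land Z(x',y')\land Z'(y',z')\bigr).
\end{align*}
Taking the join over $y$ gives \eqref{eq:forth}, and \eqref{eq:back} is symmetric.
\end{proof}

A fuzzy relation $Q$ on $\Delta^\mM$ is a \emph{$\land$-equivalence} if $\mathit{id}\leq Q$, $Q^-=Q$ and $Q\bullet Q\leq Q$.

\begin{lemma}\label{lem:stab}
Let $\mM$ have $n$ states, let $Q_0$ be a $\land$-equivalence on $\Delta^\mM$, and let $Q_{k+1}=Q_0\land B(Q_k)$. Then $(Q_k)_{k\geq0}$ is a decreasing sequence of $\land$-equivalences, and $Q_{n-1}=Q_n$.
\end{lemma}

\begin{proof}
The first assertion follows by induction from the monotonicity of $B$ and Lemma~\ref{lem:calc}.

For a prime filter $F$ of the distributive lattice $\dia{L,\leq}$, let
\[ E_k^F=\{(x,x')\mid Q_k(x,x')\in F\}. \]
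This is an equivalence relation. It becomes finer when $k$ grows or $F$ shrinks. We show by induction on $k$ that, if $E_{k+1}^F\neq E_k^F$, then $E_{k+1}^F$ has at least $k+2$ classes. This is clear for $k=0$.

Let $k\geq1$ and $E_{k+1}^F\neq E_k^F$. We claim that $E_k^{F'}\neq E_{k-1}^{F'}$ for some prime filter $F'\supseteq F$. Suppose otherwise. Then, for each pair $(x,x')$, the value $Q_k(x,x')$ belongs to every prime filter that contains $F$ and $Q_{k-1}(x,x')$. By the prime filter theorem, there is $c\in F$ with $c\land Q_{k-1}(x,x')\leq Q_k(x,x')$. As there are finitely many pairs, one $c\in F$ serves for all of them. By Lemma~\ref{lem:calc},
\[ c\land Q_k\ \prec\ c\land Q_{k-1}\ \leq\ Q_k. \]
Hence $c\land Q_k\leq Q_{k+1}$, which gives $E_k^F=E_{k+1}^F$, a contradiction.

By the induction hypothesis, $E_k^{F'}$ has at least $k+1$ classes. So does the finer relation $E_k^F$, and $E_{k+1}^F$ has at least one class more. This completes the induction.

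There are at most $n$ classes, so $E_n^F=E_{n-1}^F$ for all $F$. Since prime filters separate the elements of $L$, we obtain $Q_n=Q_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Starting from $Z_0$, define the decreasing sequence $Z_{k+1}=Z_0\land B(Z_k)$. By induction on $k$, we have $(\delta_x^k)^\mN(y)=Z_k(x,y)$.

Consider the last inequality of the theorem, and let $\psi=\bigvee_{x'}\delta^n_{x'}$. The value $\chi_x^\mN(y)$ is the meet of the values at $y$ of the $\fK$ formulas $\delta_x^n$ and $[\varrho_1]\cdots[\varrho_j]\psi$, where $j\geq0$. Each of these formulas has value $1$ at $x$ in $\mM$, because $\mathit{id}\leq Z_n$ when $\mM$ is compared with itself. Hence $\eqv_K(x,y)\leq\chi_x^\mN(y)$. By Lemma~\ref{lem:inv}, only the first inequality remains to be proved.

Let $g(y)=([\pi^*]\psi)^\mN(y)$. Since $\mathit{id}\leq(\pi^*)^\mN$ and $\varrho^\mN\circ(\pi^*)^\mN\leq(\pi^*)^\mN$, we have
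\begin{equation}\label{eq:g}
g(y)\leq\bigvee_{x'}Z_n(x',y),\qquad g(y)\land\varrho^\mN(y,y')\leq g(y').
\end{equation}
Put $V_k(x,y)=Z_k(x,y)\land g(y)$, so that $V_n(x,y)=\chi_x^\mN(y)$. From $Z_n\prec Z_{n-1}$ and the second inequality in \eqref{eq:g}, we get $V_n\prec V_{n-1}$.

Let $Q_0$ be the join of all $\bullet$-powers of $Z_0\bullet Z_0^-$, including $\mathit{id}$. It is a $\land$-equivalence on $\Delta^\mM$. Define $Q_k$ as in Lemma~\ref{lem:stab}, and let $Q=Q_{n-1}=Q_n$. Thus $Q\prec Q$. We have
\begin{equation}\label{eq:ZQ}
Z_k\bullet Z_k^-\leq Q_k\quad\text{for all }k\geq0.
\end{equation}
Indeed, this is clear for $k=0$. For the induction step, $Z_{k+1}\bullet Z_{k+1}^-\leq Q_0$, and Lemma~\ref{lem:calc} gives $Z_{k+1}\bullet Z_{k+1}^-\prec Z_k\bullet Z_k^-\leq Q_k$.

Let $W=Q\bullet V_n$. By the first inequality in \eqref{eq:g}, by $Z_n\leq Z_{n-1}$ and by \eqref{eq:ZQ},
\[
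V_{n-1}(x,y)=\bigvee_{x'}\bigl(Z_{n-1}(x,y)\land Z_n(x',y)\land g(y)\bigr)
\leq\bigvee_{x'}\bigl(Q(x,x')\land V_n(x',y)\bigr)=W(x,y).
\]
Therefore $W\prec Q\bullet V_{n-1}\leq Q\bullet W\leq W$. By Lemma~\ref{lem:calc}, $W^{(2n-1)}\prec W^{(2n-1)}$.

It remains to consider the propositions. We have $W\leq Q_0\bullet Z_0$. The value $(Q_0\bullet Z_0)(x,y)$ is the join of the elements
\[ c=\bigwedge_{0\leq i\leq j}Z_0(x_i,y_i)\land\bigwedge_{0\leq i<j}Z_0(x_{i+1},y_i), \]
taken over all sequences $x=x_0,y_0,x_1,y_1,\ldots,x_j,y_j=y$ that alternate between $\Delta^\mM$ and $\Delta^\mN$. Removing the part between two equal states of $\mM$ can only increase $c$. We may thus assume that the $x_i$ are distinct, so that $c$ is a meet of $2j+1\leq2n-1$ values. Then $c^{2n-1}$ is at most the product of these values, which is at most $Z_0(x,y)$ by \eqref{eq:trans}. By \eqref{eq:power}, $W^{(2n-1)}\leq Z_0$.

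Hence $W^{(2n-1)}$ is a fuzzy bisimulation. As $V_n\leq W$, the first inequality follows.
\end{proof}

\begin{remark}\label{rem:pw1}
Suppose that $\mL$ is linear and that, in $\mN$, the join defining $\dia{\varrho}\varphi$ is attained for every $\varphi\in\fPDL^-$. Then $W^{(2n-1)}$ is pointwise. Indeed, $W(x',\cdot)$ is defined by the formula $\bigvee_u(Q(x',u)\land\chi_u)$, so the join in \eqref{eq:forth} is attained. The join in \eqref{eq:back} is finite. Taking powers preserves the resulting inequalities.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

In this section, $\mL$ is again an arbitrary complete residuated lattice.

\begin{definition}
Let $\mC$ be a class of models and let $b,c\in L$. A state $x$ of a finite model has a \emph{$(b,c)$-gap over $\mC$} if the following two conditions hold.
\begin{itemize}
\item[(G1)] For every formula $\varphi$ of $\fPDL^+$, there are finite models $\mN,\mN'\in\mC$ with states $y,y'$ such that
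\[ \varphi^\mN(y)=\varphi^{\mN'}(y'),\qquad\bis(x,y)=b,\qquad\bis(x,y')\leq c. \]
\item[(G2)] There is a countable model in $\mC$ with a state $y$ such that $\eqv(x,y)=b$ and $\bis(x,y)\leq c$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $a\in L$ and $n\geq2$.
\begin{enumerate}
\item Some state of an $n$-state model with a crisp frame has an $(a,a^{2n-1})$-gap over the models with crisp frames.
\item Some state of a two-state model with a crisp frame has a $(1,\,a\fto a^2)$-gap over the models with edge degrees in $\{0,a,1\}$.
\item If $\mL$ is $[0,1]$ with the product t-norm, then some state of a two-state model has a $(1,0)$-gap over the class of all models.
\end{enumerate}
The first two assertions use one proposition and two actions. The third uses one more action.
\end{theorem}

We first describe a safety game whose winner cannot be detected in $\fPDL^+$. We then insert this game into models so that its winner controls the degree of bisimilarity.

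\subsection{Indistinguishable Arenas}

We use a weighted form of the nested trace equivalences of Milner~\cite{Milner80}. For states $x$ and $y$, possibly of different models, let $x\approx_0y$ mean that every proposition has the same value at $x$ and at $y$. Let $x\approx_{k+1}y$ mean that, for every finite path
\[ x=x_0\xrightarrow{\varrho_1}x_1\ \cdots\ \xrightarrow{\varrho_m}x_m\qquad(m\geq0), \]
there is a path $y=y_0,\ldots,y_m$ with the same actions and edge degrees such that $x_i\approx_ky_i$ for all $i$, and conversely. Paths of length $0$ show that $\approx_{k+1}$ refines $\approx_k$.

\begin{lemma}\label{lem:trace}
For every formula $\varphi$ of $\fPDL^+$, there is $k$ such that $\varphi$ has equal values at any two states related by $\approx_k$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Only the cases $\dia{\alpha}\psi$ and $[\alpha]\psi$ need an argument. View $\alpha$ as a regular expression whose letters are actions and finitely many tests. Choose $k$ that works for $\psi$ and for all the tested formulas.

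Since $\otimes$ distributes over joins, $\alpha$ denotes the join of the relations denoted by the words of its language. To such a word and a path that spells its actions, assign a pair $(d,e)$. Here $d$ is the product of the edge degrees and of the values of the tests at their positions, and $e$ is the value of $\psi$ at the end of the path. The value of $\dia{\alpha}\psi$ at a state is the join of all $d\otimes e$ obtained from paths starting there. The value of $[\alpha]\psi$ is the meet of all $d\fto e$. States related by $\approx_{k+1}$ yield the same set of pairs.
\end{proof}

An \emph{arena} $G$ is a set of vertices with two crisp edge relations, labeled by the actions $\sigma$ and $\tau$, such that every vertex has a $\tau$-successor. A set $X$ of vertices is \emph{safe} if every $v\in X$ has \emph{some} $\sigma$-successor in $X$ and has \emph{all} its $\tau$-successors in $X$. A vertex is \emph{winning} if it belongs to a safe set, and \emph{losing} otherwise. We apply $\approx_k$ to arenas by letting $\approx_0$ relate all vertices.

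\begin{lemma}\label{lem:arenas}
\leavevmode
\begin{enumerate}
\item For every $k$, some finite arena has a winning vertex and a losing vertex related by $\approx_k$.
\item Some countable arena has a winning vertex and a losing vertex related by $\approx_k$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the first assertion. Turn a monotone Boolean circuit into an arena as follows.
\begin{itemize}
\item An OR gate has $\sigma$-edges to its inputs and a $\tau$-loop.
\item An AND gate has $\tau$-edges to its inputs and a $\sigma$-loop.
\item The constant \emph{true} has both loops, and the constant \emph{false} has only a $\tau$-loop.
\end{itemize}
The true gates form a safe set. By induction on the height of a gate, a safe set contains only true gates. So a gate is winning iff it is true.

Let $t_0$ and $f_0$ be the constants \emph{true} and \emph{false}, and let
\[ u_j=\mathrm{AND}(t_j),\qquad u'_j=\mathrm{AND}(f_j),\qquad u''_j=\mathrm{AND}(t_j,f_j), \]
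\[ t_{j+1}=\mathrm{OR}(u_j,u'_j),\qquad f_{j+1}=\mathrm{OR}(u''_j). \]
Every $t_j$ is true and every $f_j$ is false. We show by induction on $k$ that
\[ t_j\approx_kf_j\quad\text{and}\quad u_j\approx_ku'_j\approx_ku''_j\qquad\text{for all }j\geq k. \]
The case $k=0$ is trivial. Assume the claim for $k$, and let $j\geq k+1$. A path from $t_j$ or $f_j$ first follows the loop at its start. It then moves to one of $u_{j-1},u'_{j-1},u''_{j-1}$, follows the loop there, and enters $t_{j-1}$ or $f_{j-1}$, unless it stops earlier. From either starting vertex, both $t_{j-1}$ and $f_{j-1}$ can be entered in this way. So the path can be copied from the other starting vertex, with $\approx_k$-related vertices before the entry and identical vertices from the entry on. Hence $t_j\approx_{k+1}f_j$.

A path from $u_j$, $u'_j$ or $u''_j$ follows the loop and then possibly enters $t_j$ or $f_j$. The three starting vertices are related by $\approx_k$, and $t_j\approx_{k+1}f_j$. So the three are related by $\approx_{k+1}$, which completes the induction. The required finite arena consists of the vertices reachable from $t_k$ or $f_k$.

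Consider the second assertion. Take as vertices the ordinals up to and including $\omega^2$, together with a new greatest element $\infty$. There is a $\sigma$-edge from each vertex to each smaller one, and there is a $\sigma$-loop at $\infty$. The relation $\tau$ is the identity. The set $\{\infty\}$ is safe. Every ordinal is losing, since a safe set cannot have a least ordinal member.

We show by induction on $k$ that all vertices $\geq\omega\cdot k$ are related by $\approx_k$. Take a path from a vertex $\geq\omega\cdot(k+1)$. It consists of an initial part with vertices $\geq\omega\cdot k$ and a possibly empty remainder with vertices $<\omega\cdot k$. Let the initial part contain $m$ steps labeled by $\sigma$. From any other vertex $\geq\omega\cdot(k+1)$, answer these steps by moving to $\omega\cdot k+(m-1),\ldots,\omega\cdot k$, and answer the $\tau$-steps by loops. The remainder can then be followed unchanged. By the induction hypothesis, corresponding vertices are related by $\approx_k$. In particular, $\omega^2\approx_k\infty$ for all $k$.
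\end{proof}

\subsection{Three Constructions}

Fix $a\in L$ and an arena $G$ with a distinguished vertex $v_0$. Each of the following constructions gives a finite model $\mM$, which does not depend on the arena, and a model $\mN$ with a root $r$. Edges have degree $1$ unless stated otherwise.

\medskip\noindent\textbf{Construction 1.}
The model $\mM$ has states $x_0,\ldots,x_{n-1}$, with $p^\mM(x_i)=a^{2i}$. Every state has a $\sigma$-loop and a $\tau$-loop, and there is a $\sigma$-edge from $x_i$ to $x_{i+1}$ for $i\leq n-2$.

The model $\mN$ consists of $n-1$ copies of $G$ and one further state $r_{n-1}$. The vertices of the $i$-th copy are written $(i,v)$, where $0\leq i\leq n-2$, and its entry is $r_i=(i,v_0)$. Every $(i,v)$ has an additional $\sigma$-edge to $r_{i+1}$. The state $r_{n-1}$ has both loops. We put
\[ p^\mN(i,v)=a^{2i+1},\qquad p^\mN(r_{n-1})=a^{2n-1},\qquad r=r_0. \]
Thus the value of $p$ on the $i$-th copy is within one factor $a$ of its values at both $x_i$ and $x_{i+1}$.

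\medskip\noindent\textbf{Construction 2.}
The model $\mM$ is that of Construction~1 for $n=2$. The model $\mN$ consists of a copy $\{y_0,y_1\}$ of $\mM$ and one copy of $G$, on which $p$ has value $a$. Every vertex of $G$ has an additional $\sigma$-edge to $y_1$. There is a $\tau$-edge of degree $a$ from $y_0$ to $v_0$. The root is $r=y_0$.

\medskip\noindent\textbf{Construction 3.}
Extend Construction~2 with an action $\kappa$. Put $\kappa^\mM(x,x_0)=p^\mM(x)$ and $\kappa^\mN(y,y_0)=p^\mN(y)$ for all states $x$ and $y$. There are no other $\kappa$-edges.

\begin{lemma}\label{lem:win}
If $v_0$ is winning, then $\bis(x_0,r)=a$ in Construction~1, and $\bis(x_0,r)=1$ in Constructions~2 and~3. These values are attained by pointwise bisimulations.
\end{lemma}

\begin{proof}
The stated values equal $Z_0(x_0,r)$, so they are upper bounds. Let $X$ be a safe set containing $v_0$.

For Construction~1, let $R$ consist of the pairs $(x_i,(i,v))$ with $v\in X$, the pairs $(x_{i+1},(i,v))$ with $v$ arbitrary, and the pair $(x_{n-1},r_{n-1})$. Note that $r_j$ is related to every $\sigma$-successor of $x_j$, for all $j$. We check that $R$ is an ordinary bisimulation between the two frames.
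\begin{itemize}
\item Case $(x_i,(i,v))$ with $v\in X$. The $\sigma$-loop at $x_i$ is answered by a $\sigma$-successor of $v$ in $X$, and the edge to $x_{i+1}$ is answered by $r_{i+1}$. Every $\sigma$-successor of $(i,v)$ is related to $x_{i+1}$. The vertex $v$ has $\tau$-successors, and they all lie in $X$, so they match the $\tau$-loop at $x_i$.
\item Case $(x_{i+1},(i,v))$. Every $\sigma$-edge from $x_{i+1}$ is answered by $r_{i+1}$, and the $\tau$-loop is answered by any $\tau$-successor of $v$. Every successor of $(i,v)$ is related to $x_{i+1}$, so it is answered by a loop.
\item Case $(x_{n-1},r_{n-1})$. Both states have just the two loops.
\end{itemize}
The values of $p$ at related states are consecutive powers of $a$, and $a\leq(a^j\feq a^{j+1})$. So the relation with value $a$ on $R$ and $0$ elsewhere is a pointwise bisimulation.

For Construction~2, put
\[ Z(x_0,y_0)=Z(x_1,y_1)=1,\qquad Z(x_0,v)=a\ \ (v\in X),\qquad Z(x_1,v)=a\ \ (v\text{ in }G), \]
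and let $Z$ be $0$ elsewhere. Then $Z\leq Z_0$. The pairs involving vertices of $G$ are checked as above, with $y_1$ in place of $r_1$. At the pairs $(x_i,y_i)$, edges of $\mM$ and their copies answer each other. The edge from $y_0$ to $v_0$ is answered by the $\tau$-loop at $x_0$, because $1\otimes a\leq1\otimes Z(x_0,v_0)$.

The same $Z$ works for Construction~3. Since $Z(x_0,y_0)=1$, the conditions for $\kappa$ amount to $Z\leq Z_0$.
\end{proof}

\begin{lemma}\label{lem:lose}
Suppose that $v_0$ is losing, and let $z=\bis(x_0,r)$. Then $z\leq a^{2n-1}$ in Construction~1, $a\otimes z\leq a^2$ in Construction~2, and $a\otimes z\leq a^2\otimes z$ in Construction~3.
\end{lemma}

\begin{proof}
Consider any copy of $G$ in $\mN$ and identify it with $G$. Let $s$ be the common target of its additional $\sigma$-edges. We claim that
\begin{equation}\label{eq:exit}
\bis(x_0,v_0)\leq\bis(x_0,s).
\end{equation}
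Let $X$ be the set of vertices $v$ with $\bis(x_0,v)\not\leq\bis(x_0,s)$, and let $v\in X$. Applying \eqref{eq:forth} to the $\sigma$-loop at $x_0$ gives
\[ \bis(x_0,v)\leq\bis(x_0,s)\lor\bigvee\{\bis(x_0,w)\mid w\text{ is a $\sigma$-successor of $v$ in }G\}. \]
Hence some $\sigma$-successor of $v$ lies in $X$. The only $\tau$-successor of $x_0$ is $x_0$ itself, so \eqref{eq:back} gives $\bis(x_0,v)\leq\bis(x_0,w)$ for every $\tau$-successor $w$ of $v$. All these successors therefore lie in $X$. Thus $X$ is safe and $v_0\notin X$, which proves \eqref{eq:exit}.

In Construction~1, we apply \eqref{eq:exit} to each copy and obtain
\[ z=\bis(x_0,r_0)\leq\cdots\leq\bis(x_0,r_{n-1})\leq(1\feq a^{2n-1})=a^{2n-1}. \]
In the other two constructions, \eqref{eq:back} for the edge from $y_0$ to $v_0$, followed by \eqref{eq:exit}, gives
\[ z\otimes a\leq\bis(x_0,v_0)\leq\bis(x_0,y_1). \]
The last value is at most $(1\feq a^2)=a^2$. In Construction~3, it is also at most $a^2\otimes z$, by \eqref{eq:forth} for the $\kappa$-loop at $x_0$.
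\end{proof}

\begin{lemma}\label{lem:subst}
Apply the same construction to $(G,v_0)$ and $(G',v_0')$, obtaining $\mN$ and $\mN'$ with roots $r$ and $r'$. If $v_0\approx_kv_0'$ in the arenas, then $r\approx_kr'$ in the models.
\end{lemma}

\begin{proof}
Say that states $y$ of $\mN$ and $y'$ of $\mN'$ \emph{$j$-correspond} in either of two cases: they are the same state outside the copies of the arenas, or they lie in corresponding copies and are related by $\approx_j$ as vertices of the arenas. We show, by induction on $j\leq k$, that such states are related by $\approx_j$ in the models. This holds for $j=0$ because $p$ is constant on each copy.

Let $j<k$, let $y$ and $y'$ $(j+1)$-correspond, and take a path from $y$. Cut it at all edges that are not edges of a copy of $G$. Each piece is either a single state outside the copies or a path within one copy. A piece of the second kind starts at $y$ or at the vertex $v_0$ of its copy. It can therefore be replaced by a path in the corresponding copy of $G'$ that starts at $y'$ or $v_0'$, respectively, and has the same actions and $j$-corresponding vertices.

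Every edge that leaves a copy is present, with the same degree, at all vertices of that copy. So the new pieces join into a path from $y'$ with the same actions and degrees. Its states are $\approx_j$-related to those of the original path by the induction hypothesis. Paths from $y'$ are treated symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each assertion, use the construction with the same number and the state $x_0$. For the third assertion take $a=1/2$, so that $a\otimes z\leq a^2\otimes z$ forces $z=0$. Let $(b,c)$ be the pair named in the assertion. By Lemmas~\ref{lem:win} and~\ref{lem:lose}, $\bis(x_0,r)=b$ if $v_0$ is winning, and $\bis(x_0,r)\leq c$ if $v_0$ is losing.

For (G1), choose $k$ for $\varphi$ by Lemma~\ref{lem:trace}. Apply the construction to the two vertices from Lemma~\ref{lem:arenas}(1). By Lemma~\ref{lem:subst}, $\varphi$ has equal values at the two roots.

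For (G2), apply the construction to the losing and the winning vertex from Lemma~\ref{lem:arenas}(2), obtaining roots $r$ and $r'$, respectively. Then $\bis(x_0,r)\leq c$. By Lemmas~\ref{lem:subst} and~\ref{lem:trace}, every formula has equal values at $r$ and $r'$. Hence, by Lemma~\ref{lem:inv},
\[ b=\bis(x_0,r')\leq\eqv(x_0,r')=\eqv(x_0,r)\leq Z_0(x_0,r)=b.\qedhere \]
\end{proof}

\begin{remark}\label{rem:pw2}
Theorem~\ref{thm:lower} also holds if $\bis$ is taken to be the join of the pointwise bisimulations. Indeed, the relations in Lemma~\ref{lem:win} are pointwise, and Lemma~\ref{lem:lose} bounds all fuzzy bisimulations.

Moreover, only finitely many truth values occur in each of our models. So every $\fK$ formula takes finitely many values in them, and they are witnessed w.r.t.\ $\fK^0$ in the sense of~\cite{N21}. For a continuous t-norm, the examples for (G2) thus satisfy all assumptions of~\cite[Theorem~5.2]{N21} except the modal saturatedness of one model.
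\end{remark}

\section{Definability and the One-Sided Hennessy-Milner Property}
\label{sec:exact}

We now combine the two theorems. In the following corollaries, each statement about models is asserted for all finite signatures.

\begin{corollary}\label{cor:heyting}
For a complete residuated lattice $\mL$, the following are equivalent.
\begin{enumerate}
\item $\mL$ is a Heyting algebra.
\item We have $\eqv=\bis$ whenever one of the two models is finite.
\item For every state $x$ of a finite model, there is $\varphi\in\fPDL^-$ such that $\varphi^\mN(y)=\bis(x,y)$ for all models $\mN$ and all $y\in\Delta^\mN$.
\item For every state $x$ of a finite model, there is $\varphi\in\fPDL^+$ such that, for all finite models $\mN$ and all $y\in\Delta^\mN$, we have $\varphi^\mN(y)=1$ iff $\bis(x,y)=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Over a Heyting algebra, all models have G\"odel frames and $b^{2n-1}=b$. So (1) implies (2) and (3) by Theorem~\ref{thm:upper}. Clearly, (3) implies (4). If $\mL$ is not a Heyting algebra, choose $a$ with $a^2<a$. Then $(a\fto a^2)\neq1$, and Theorem~\ref{thm:lower}(2) refutes (2) and (4).
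\end{proof}

\begin{corollary}\label{cor:tnorm}
Let $\mL$ be $[0,1]$ with a continuous t-norm, let $\{0,1\}\subseteq D\subseteq[0,1]$, and let $n\geq2$ and $m\geq1$. Call a model a $D$-model if its edge degrees belong to $D$. The following are equivalent.
\begin{enumerate}
\item Either $\otimes$ is the minimum, or all elements of $D$ are idempotent and $m\geq2n-1$.
\item We have $\eqv(x,y)^m\leq\bis(x,y)$ for every state $x$ of an $n$-state $D$-model and every state $y$ of a $D$-model.
\item For every state $x$ of an $n$-state $D$-model, there is $\varphi\in\fPDL^-$ such that
\[ \bigl(\varphi^\mN(y)\bigr)^m\leq\bis(x,y)\leq\varphi^\mN(y) \]
for all $D$-models $\mN$ and all $y\in\Delta^\mN$.
\item Statement (3) holds with $\fPDL^+$ in place of $\fPDL^-$ and with $\mN$ restricted to finite $D$-models.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, (1) implies (2) and (3), and (3) implies (4).

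Suppose that (1) fails. It suffices to find a state of an $n$-state $D$-model that has a $(b,c)$-gap over the $D$-models with $b^m>c$. Indeed, (G2) then refutes (2). A formula as in (4) would have value at least $b$ at both states given by (G1), which would force $b^m\leq c$.

If $D$ contains a non-idempotent element $a$, use Theorem~\ref{thm:lower}(2) and add $n-2$ isolated states to the two-state model. Otherwise, $\otimes$ is not the minimum and $m\leq2n-2$. Take an interval on which $\otimes$ is isomorphic to the {\L}ukasiewicz or the product t-norm, and choose $a$ slightly below its upper end. Then $a^{2n-1}<a^{2n-2}\leq a^m$, and Theorem~\ref{thm:lower}(1) applies.
\end{proof}

\begin{remark}
For the {\L}ukasiewicz t-norm and crisp frames, $d=1-\bis$ is an undiscounted bisimulation distance of the kind studied for metric transition systems~\cite{AFS09}, and $d_{\mathrm{log}}=1-\eqv$ is the logical distance. If one of the two systems has $n$ states, our results say that
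\[ d_{\mathrm{log}}\ \leq\ d\ \leq\ (2n-1)\,d_{\mathrm{log}}, \]
and that the constant $2n-1$ is the best possible.
\end{remark}

\section{Related Work and Discussion}
\label{sec:rw}

The closest work is~\cite{N21}, from which we took the logics and the question. The Hennessy-Milner theorems of Fan~\cite{Fan15} and of Stankovi\'c \emph{et al}.~\cite{SCI25} concern the G\"odel structure and linear Heyting algebras, respectively, and impose finite branching on both models. The theorem of~\cite{NHNNT20} assumes that both interpretations are witnessed and modally saturated. Later characterizations for fuzzy automata~\cite{N22}, fuzzy directed simulations~\cite{N26a} and model minimization~\cite{N26b} also restrict both structures. The Heyting case of Theorem~\ref{thm:upper} asks more of one model, namely finiteness. In return, it needs neither linearity nor any assumption on the other model, and it gives a single formula. We are not aware of an earlier result that determines the loss in the non-idempotent case.

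In~\cite{N21}, Heyting algebras enter as the condition under which tests and full implication are invariant. Their role in Corollary~\ref{cor:heyting} is different. The formulas $\chi_x$ use neither constructor, and the lower bound (G1) holds even when both are allowed.

In quantitative settings, Fahrenberg \emph{et al}.~\cite{FLT09} proved adequacy and expressivity of a weighted CTL for a bisimulation distance on weighted Kripke structures. Both the logic and the distance differ from ours. Wild \emph{et al}.~\cite{WSPK18} showed, for the Zadeh semantics, that logical and behavioral distances agree at each finite depth on arbitrary models. The gaps in Section~\ref{sec:lower} concern unbounded depth.

Several ingredients of our proofs are known. Characteristic formulas for finite two-valued structures appear in the work of Browne \emph{et al}.~\cite{BCG88}, and we use the form given by Jan\v{c}ar \emph{et al}.~\cite{JKM01}. The passage to $Q_0$ is a lattice-valued version of replacing a finite metric by its subdominant ultrametric. Finite convergence of monotone iterations in Heyting algebras goes back to Ruitenburg~\cite{Rui84} (see also~\cite{GGS20}). Lemma~\ref{lem:stab} gives the bound we need by adapting the usual count of partition refinements. Ordinals are the standard source of counterexamples to the Hennessy-Milner property, and the weakness of path-based logics in evaluating Boolean expressions is familiar from the theory of tree languages (cf.~\cite{Boj04}).

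In the two-valued setting, such examples cannot affect bisimilarity to a finite model, because characteristic formulas exist. Our constructions rely on the fact that one state can be close to two states that are farther from each other. In Construction~1, a losing vertex of the $i$-th copy can still be matched with $x_{i+1}$, so matching a vertex with $x_i$ requires only \emph{one} good $\sigma$-successor. This is how a game with alternating choices enters the comparison with a fixed finite model.

\section{Conclusions}
\label{sec:conc}

We have examined two ways of improving the logical characterization of fuzzy bisimulations when the signature and one of the models are finite: dropping all assumptions on the other model, and using one formula. Among complete residuated lattices, exactly the Heyting algebras admit these improvements without loss. For continuous t-norms and models with $n\geq2$ states, the loss is determined by the t-norm and the admissible edge degrees. The best exponent is $1$ for the minimum, it is $2n-1$ for any other t-norm when the admissible degrees are idempotent, and it does not exist otherwise.

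The examples of Section~\ref{sec:lower} with gaps $(a,a^{2n-1})$ and $(1,\,a\fto a^2)$ work over every complete residuated lattice. We have proved the upper bound only for linear lattices and Heyting algebras, and we leave open whether it holds for crisp frames over all complete residuated lattices.

\appendix
\section{Proof of Lemma~\ref{lem:inv}}

The inequality $\eqv\leq\eqv_K$ holds because $\fK$ is part of $\fPDL^-$. Let $Z=\bis$. The condition $Z\prec Z$ says that
\[ Z^-\circ\alpha^\mM\leq\alpha^\mN\circ Z^-\qquad\text{and}\qquad Z\circ\alpha^\mN\leq\alpha^\mM\circ Z \]
whenever $\alpha$ is an action. The composition $\circ$ is associative and distributes over joins, so these inequalities extend to all test-free programs.

We show by induction on $\varphi\in\fPDL^-$ that $Z(x,y)\leq(\varphi^\mM(x)\feq\varphi^\mN(y))$. Constants and propositions are immediate. The propositional steps follow from these laws~\cite[Lemma~2.1]{N21}:
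\begin{gather*}
(b\feq b')\land(c\feq c')\leq\bigl((b\star c)\feq(b'\star c')\bigr)\qquad\text{for }\star\in\{\land,\lor\},\\
(b\feq b')\leq\bigl((c\fto b)\feq(c\fto b')\bigr),\qquad(b\feq b')\leq\bigl((b\fto c)\feq(b'\fto c)\bigr).
\end{gather*}
For the modalities, the induction hypothesis gives
\begin{align*}
Z(x,y)\otimes\alpha^\mM(x,x')\otimes\psi^\mM(x')
&\leq\bigvee_{y'}\bigl(\alpha^\mN(y,y')\otimes Z(x',y')\otimes\psi^\mM(x')\bigr)\leq(\dia{\alpha}\psi)^\mN(y),\\
Z(x,y)\otimes\alpha^\mN(y,y')\otimes([\alpha]\psi)^\mM(x)
&\leq\bigvee_{x'}\bigl(Z(x',y')\otimes\psi^\mM(x')\bigr)\leq\psi^\mN(y').
\end{align*}
Take the join over $x'$ in the first line. In the second, apply residuation and take the meet over $y'$. In both cases we obtain $Z(x,y)\otimes\varphi^\mM(x)\leq\varphi^\mN(y)$. The inequality with the two models exchanged is proved in the same way.\qed

\end{document}
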